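# Universal Facility Location with Nearly Optimal Facility Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** In metric universal facility location, unit-demand clients are assigned to facilities, and each facility charges an arbitrary non-decreasing function of its load. Known local search analyses lose a constant factor on the facility cost, however much connection cost they are allowed. We show that this factor can be brought down to $1+\epsilon$. For every fixed $\epsilon\in(0,1]$ and every attainable budget $B$, we find in polynomial time a solution of facility cost at most $(1+\epsilon)B$ whose connection cost is $O(\epsilon^{-3})$ times the least possible within budget $B$. Hard capacities are allowed and are never violated. The algorithm rests on a new local operation, which also yields a $4.75$-approximation for the total cost.

## 1 Introduction

A facility location solution incurs two kinds of cost: capacity has to be installed, and clients have to travel. The two are often not interchangeable. A planner with a fixed construction budget may accept longer trips, but cannot spend several times the budget. We ask how close to the budget an algorithm can stay while keeping the travel cost within a constant factor of optimal.

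**Universal Facility Location.** There are $n$ clients and a set $\mathcal F$ of $m$ facilities in a metric space with distances $d$. Each facility $i$ has a non-decreasing cost function $f_i:\{0,\dots,n\}\to\mathbb Q_{\ge0}\cup\{\infty\}$ with $f_i(0)=0$, given as a table. A *solution* $S$ assigns every client to a facility. If $u_i$ is the resulting *load* of $i$, the *facility cost* is $C_f(S)=\sum_i f_i(u_i)$, and we require it to be finite. The *connection cost* $C_s(S)$ is the total distance from the clients to their facilities, and $C(S)=C_f(S)+C_s(S)$. We assume that a solution exists and, after scaling, that all finite costs and distances are integers.

Capacitated facility location with hard capacities is the case where $f_i$ is constant from load $1$ up to a capacity, and infinite beyond it.

**Related works.** Pál, Tardos and Wexler [17] gave the first constant approximation for non-uniform hard capacities. Its ratio was lowered to $5.83+\epsilon$ in [19] and to $5+\epsilon$ in [4]. Algorithms based on linear programming, with larger ratios, appear in [1, 12].

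Mahdian and Pál [15] introduced the universal problem and obtained $7.88+\epsilon$, which Vygen [18] improved to $6.702+\epsilon$. Angel, Nguyen and Regnault [2] proved that their local optima satisfy
$$C_f(S)\le 5C_f(S^*)+4C_s(S^*),\qquad C_s(S)\le C_f(S^*)+C_s(S^*)$$
for every solution $S^*$. Scaling turns these bounds into the ratio $5.83+\epsilon$, but it does not affect the coefficient $5$. The best published ratio is $5+\epsilon$, due to Bansal, Garg and Gupta [5].

More is known for capacitated facilities with equal opening costs. Friggstad and Wu [9] obtain the ratio $3+\epsilon$ with multiple swaps, and show that their method gives no improvement for unequal costs. With equal costs, a facility budget is the cardinality constraint of capacitated $k$-median. For that problem Li obtained constant approximations with $(1+\epsilon)k$ facilities, first for uniform capacities [13] and then for non-uniform soft capacities [14]; see also Dai and Li [7]. We know of no earlier result of this kind for arbitrary opening costs and arbitrary hard capacities.

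**Contributions.** Our main result (Theorem 1) replaces the bound $5C_f(S^*)+4C_s(S^*)$ by
$$C_f(S)\le(1+\epsilon)\,C_f(S^*),\qquad\text{with}\qquad C_s(S)\le O(\epsilon^{-3})\,C_s(S^*),$$
when $C_f(S^*)$ is given as the budget. In particular, knapsack median with non-uniform hard capacities has a constant approximation that exceeds the budget by a factor $1+\epsilon$ and respects every capacity.

Theorem 2 concerns the total cost. It gives the ratio $4.75$ and, for every fixed $\gamma\ge1+\epsilon$, the guarantee
$$C(S)\le\gamma\,C_f(S^*)+\bigl(1+O(\epsilon^{-3})\,e^{-\gamma}\bigr)C_s(S^*).$$
Even without capacities, the second coefficient cannot be smaller than $1+2e^{-\gamma}$ unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$ [11]. Its excess over $1$ is therefore optimal up to a constant factor whenever $\gamma$ is bounded away from $1$.

All our algorithms are deterministic. They run in polynomial time for fixed $\epsilon$, but the degree of the polynomial is large and grows with $1/\epsilon$.

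The new operation, `Exchange`, raises and lowers any number of loads at once, routing the clients through a constant number of hubs. With one hub it is essentially the pivot operation of [15]. As in [2, 15, 19], the analysis divides a transportation forest into test moves. As in [9], it cuts the forest at shifted depths and splits the children of a vertex into groups. In [9] the parent is opened again for every group, which is affordable when costs are equal. We instead let each group balance its load internally, so that the parent is paid for only once.

## 2 Algorithm and Analysis

### 2.1 Operations

For an integral capacity vector $u$, let $c(u)$ be the least connection cost of an assignment that respects $u$. The algorithm always keeps an assignment that is optimal for its load vector $u$. Operations are evaluated with a weight $\lambda>0$ on distances.

- `Add`$(i,k)$, for $k>u_i$. Let $u'$ be $u$ with its $i$-th entry raised to $k$, and reassign the clients optimally within $u'$. The *value* is $f_i(k)-f_i(u_i)+\lambda(c(u')-c(u))$.
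- `Exchange`$(P,\varphi)$. Here $P\subseteq\mathcal F$ is a set of *hubs* and $\varphi$ is an integral flow between facilities. Each facility outside $P$ exchanges flow with at most one facility, which must be a hub. The new load $u'_i$ is $u_i$ plus the net inflow at $i$, and must be non-negative. The *length* of the exchange is $\sum_{i,i'}\varphi(i,i')d(i,i')$, and its *price* is $\sum_i(f_i(u'_i)-f_i(u_i))$. Its *value* is the price plus $\lambda$ times the length.

Moving clients along a path decomposition of $\varphi$ shows that an exchange increases the connection cost by at most its length. Hence each operation changes $\Phi=C_f+\lambda C_s$ by at most its value. The best `Add` is found by minimum cost flow computations.

**Lemma 1.** *An exchange of minimum value with at most $h$ hubs can be found in $(mn)^{O(h)}$ arithmetic operations. Given $L>0$, one can find in the same time an exchange of length at most $2L$ whose value is no larger than that of any exchange with at most $h$ hubs and length at most $L$.*

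*Proof.* We prove the second statement; for the first, ignore $L$.

Enumerate $P$ and process the other facilities one at a time. Each chooses a hub and a new load, which determine its contributions to the value and to the length. The state of a dynamic program records two things:

- the net amount delivered so far to each hub, an integer in $[-n,n]$;
- the sum of the length contributions so far, each rounded down to a multiple of $L/m$.

We keep the least value for each state and discard states whose recorded length exceeds $L$.

For each final state, enumerate the new loads of the hubs that bring the total load to $n$, and compute a shortest integral flow among the hubs that realizes them. Accept the result if this length plus the recorded length is at most $L$. Every exchange of length at most $L$ is dominated in value by an accepted one. The rounding hides a length of at most $L$. $\square$

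### 2.2 The Local Search Algorithm

Let $h(q)=q^{2q+1}$. The first procedure uses a large absolute constant $q_0$ and a small absolute constant $\eta>0$, both chosen in Lemma 6.

**`Search`$(\lambda)$.** Start from any solution. While some `Add`, or some `Exchange` with at most $h(q_0)$ hubs, has value less than $-\eta\Phi/m$, apply it.

Each step multiplies $\Phi$ by at most $1-\eta/m$, and a positive $\Phi$ is at least $\min\{1,\lambda\}$. So the running time is polynomial.

The second procedure receives $\epsilon\in(0,1]$, a budget $B>0$ and an estimate $Z>0$ of the connection cost. After its first step it uses only exchanges, and it lowers the weight of distances as the facility cost approaches the budget.

**`Budget`$(B,Z,\epsilon)$.** Let $q=\lceil30/\epsilon\rceil$ and $\kappa=(1-6/q)/3$.

1. Let $S$ be the output of `Search`$(B/Z)$, and set $D=4Z$.
2. While $C_f(S)>(1+\epsilon)B$, and for at most $\lceil qm\ln(16/\epsilon)\rceil$ rounds, do the following.
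   - Put $\Gamma=C_f(S)-(1+\epsilon/2)B$ and $\lambda=\kappa\Gamma/D$.
   - Apply the exchange given by Lemma 1 for this $\lambda$, with $h=h(q)$ and $L=3D$.
   - Increase $D$ by the length of this exchange.
3. Return $S$.

### 2.3 The Analysis

Throughout, $S^*$ is an arbitrary solution with load vector $u^*$. The connection cost is controlled by the standard argument for `Add` [15, 18], which we recall in the form we need.

**Lemma 2.** *Let $u$ be an integral capacity vector with $\sum_iu_i\ge n$. Let $u^{(i)}$ be $u$ with its $i$-th entry replaced by $\max\{u_i,u_i^*\}$. Then $\sum_i\bigl(c(u)-c(u^{(i)})\bigr)\ge c(u)-C_s(S^*)$.*

*Proof.* For each client, draw an arc from its facility in an optimal assignment for $u$ to its facility in $S^*$. Decompose the arcs into cycles and into paths from facilities that lose load to facilities that gain load. Reassigning along all of them saves $c(u)-C_s(S^*)$.

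A cycle respects $u$, so it saves nothing. The paths ending at $i$ can be used together within $u^{(i)}$, so they save at most $c(u)-c(u^{(i)})$. $\square$

**Strategy.** Let $S$ be any solution, with load vector $u$, and let $q\ge2$ be an integer. We construct at most $m$ exchanges, each applicable to $S$. Their prices add up to nearly $C_f(S^*)-C_f(S)$ or less, and their total length is small. The construction is used only in the analysis.

Let $\mathcal F^+=\{v:u_v>u_v^*\}$ and $\mathcal F^-=\{v:u_v<u_v^*\}$. For $v$ in either set, put
$$\Delta_v=|u_v-u_v^*|,\qquad g_v=|f_v(u_v)-f_v(u_v^*)|.$$
Let $\bar g_v=-g_v$ on $\mathcal F^+$ and $\bar g_v=g_v$ on $\mathcal F^-$. Write $G^+$ and $G^-$ for the sums of $g_v$ over the two sets. The *amount* of a flow at $v$ is its net outflow if $v\in\mathcal F^+$, and its net inflow if $v\in\mathcal F^-$.

Consider a shortest flow from $\mathcal F^+$ to $\mathcal F^-$ that has amount $\Delta_v$ at every $v$. Its length $W$ satisfies
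$$W\le C_s(S)+C_s(S^*),\tag{1}$$
as observed in [15]: send one unit from each client's facility in $S$ to its facility in $S^*$, and take shortcuts. We choose a basic solution of this transportation problem, so its support is a forest.

Root every tree at a vertex of $\mathcal F^-$. For a non-root vertex $w$, let $y_w$ be the flow on the edge to its parent, let $\ell_w$ be the length of that edge, and put $\delta_w=y_w/\Delta_w$. For a root put $y_w=0$. Thus $W=\sum_wy_w\ell_w$, summed over the non-roots.

Sort the children of each vertex by non-increasing $g_w$. The first $q$ are *primary* and the others are *secondary*. Split the secondary children, in sorted order, into *groups* of size $q$; the last group may be smaller. As in linear grouping [8], the largest $g_w$ in a group is at most the average over the preceding $q$ children. Therefore
$$\sum_{\text{groups }Q}\ \max_{w\in Q}g_w\le\frac{G^++G^-}{q}.\tag{2}$$

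We also fix an arbitrary set $\Omega$ of secondary vertices, called *idle*. An idle vertex skips one of the two rounding steps below, which saves length at some loss in price. For Theorem 1 the important case is $\Omega=\emptyset$.

The rounding works as follows. Let $J$ be a set of siblings, let $b\in\prod_{w\in J}[0,\Delta_w]$, and let $\Lambda$ be an affine function. Take a vertex $z$ that minimizes $\sum_{w\in J}\bar g_wz_w/\Delta_w$ over the polytope
$$0\le z_w\le\Delta_w\quad(w\in J),\qquad \sum_{w\in J}z_w=\sum_{w\in J}b_w,\qquad \Lambda(z)\le\Lambda(b).$$
We call $z$ a *rounding of $b$ under $\Lambda$*. Its objective value is at most that of $b$. At most two of its entries are *fractional*, meaning strictly between $0$ and $\Delta_w$.

The exchanges are built in four steps.

1. **Stars.** For a vertex $v$, let $J$ consist of its secondary children, except the idle ones in $\mathcal F^+$. Let $(a_w)_{w\in J}$ be a rounding of $(y_w)_{w\in J}$ under $\sum_w\ell_wz_w$. Put $a_w=y_w$ for the other children. The *star of $v$* sends $a_w$ units along the edge between $v$ and each child $w$, directed from $\mathcal F^+$ to $\mathcal F^-$. Its amount at $v$ is $\Delta_v-y_v$.

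2. **Connectors.** For a group $Q$, let $J$ consist of its members, except the idle ones in $\mathcal F^-$. Put $b_w=\Delta_w-y_w$, and let $(z_w)_{w\in J}$ be a rounding of $(b_w)_{w\in J}$ under
$$\Lambda_Q(z)=\sum_{w\in J}\ell_w\Bigl(b_w\bigl(1-\tfrac{z_w}{\Delta_w}\bigr)+y_w\tfrac{z_w}{\Delta_w}\Bigr).$$
Put $z_w=b_w$ for the other members. The *connector of $Q$* is the flow on the edges between $Q$ and its parent that has amount $z_w-b_w$ at each $w\in Q$. These amounts add up to zero, so the connector passes through the parent without changing its load.

3. **Parts.** The vertices of $\mathcal F^-$ have even depth. By shifting [3], there is an $r\in\{0,\dots,q-1\}$ such that the primary vertices of depth $2r$ modulo $2q$ have total $g$-value at most $G^-/q$. Call these vertices *cut*. Combine the stars and connectors into *parts* by the following rules.
   - The star of a root or of a cut vertex starts a new part.
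   - The connector of a group and the stars of its members together start a new part.
   - The star of an uncut primary vertex joins the part that contains its parent's star.

   The flow of a part is the sum of its stars and of its connector, if it has one.

4. **Integral flows.** In a given part, call $v\in\mathcal F^-$ *opened* if its amount is positive. Call $v\in\mathcal F^+$ *closed* if its amount is $\Delta_v$, with one exception: an idle vertex is never closed in the part that contains its parent's star. Take a shortest integral flow on the edges of the part that has amount $\Delta_v$ at closed vertices, amount in $[0,\Delta_v]$ at opened vertices, and amount $0$ elsewhere.

**Lemma 3.** *The construction gives at most $m$ exchanges, each with at most $h(q)$ hubs. The price of each is at most the total $g$-value of its opened vertices minus that of its closed vertices.*

*Proof.* The amounts after Step 3 are as follows.

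- A root or an uncut primary vertex $v$ has amount $\Delta_v$ in one part.
- A cut vertex $v$ has amount $y_v$ in one part and $\Delta_v-y_v$ in another.
- A secondary vertex $w$ has amount $a_w$ in the part of its parent's star, and $z_w$ in the part of its group.

All other amounts are zero. In particular, every amount at a vertex $v$ lies in $[0,\Delta_v]$.

Decompose the flow of a part into paths, and delete those that do not start at a closed vertex. What remains satisfies the constraints of Step 4, except possibly integrality. By the integrality of minimum cost flows, the flow of Step 4 exists and is no longer than this remainder.

After that flow is applied, a closed vertex has load $u_v^*$ and an opened vertex has load between $u_v$ and $u_v^*$. No other load changes. Monotonicity of the functions $f_v$ gives the bound on the price.

As hubs, take the centres of the stars in the part, together with the parent through which its connector passes, if any. Every other vertex of the part has a single edge, and that edge leads to a hub. The centres occupy at most $2q$ consecutive depths. There are at most $q$ of them at the first depth, and each has at most $q$ children among the centres. So the number of hubs is at most $1+q+\dots+q^{2q}\le h(q)$.

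Finally, every part contains a star, and there are at most $m$ stars. $\square$

**Lemma 4.** *The total price of the exchanges is at most*
$$G^--G^++\sum_{w\in\Omega}\delta_wg_w+\frac5q\,(G^++G^-).$$
*Their total length is at most $\sum_wk_wy_w\ell_w$, where*
$$k_w=\begin{cases}1&\text{if $w$ is primary or } w\in\Omega\cap\mathcal F^-,\\ 2-2\delta_w&\text{if } w\in\Omega\cap\mathcal F^+,\\ 3-2\delta_w&\text{if $w$ is secondary and not idle.}\end{cases}$$

*Proof.* We first add up the price bounds of Lemma 3. A root or an uncut primary vertex $v$ contributes $\bar g_v$. A cut vertex contributes at most $\bar g_v+g_v$, and these extra terms total at most $G^-/q$.

A secondary vertex $w$ with amount $x$ in a part contributes $\bar g_wx/\Delta_w$ there if $x$ is a non-fractional entry of a rounding. It contributes at most $g_w$ more if the entry is fractional. By the choice of the roundings, the linear terms add up to at most $\sum\bar g_w\delta_w$ over the vertices rounded in Step 1, plus $\sum\bar g_w(1-\delta_w)$ over those rounded in Step 2.

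Each rounding has at most two fractional entries. In Step 1, their $g$-values are at most the maximum in the first group of that parent. By (2), the fractional entries of both steps add at most $4(G^++G^-)/q$.

It remains to account for the skipped roundings. An idle $w\in\mathcal F^+$ contributes $0$ in the part of its parent's star, in place of $\bar g_w\delta_w=-\delta_wg_w$. An idle $w\in\mathcal F^-$ contributes at most $g_w$ in the part of its group, in place of $(1-\delta_w)g_w$. In both cases the loss is at most $\delta_wg_w$. This proves the first bound.

The stars have total length at most $\sum_wy_w\ell_w$. For an idle $w\in\mathcal F^+$, the flow on its edge in its parent's star is deleted in Step 4, which saves $y_w\ell_w$.

For the connectors, convexity gives
$$|z_w-b_w|\le b_w\bigl(1-\tfrac{z_w}{\Delta_w}\bigr)+y_w\tfrac{z_w}{\Delta_w}\qquad\text{for } z_w\in[0,\Delta_w].$$
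So the connector of $Q$ has length at most $\Lambda_Q(z)\le\Lambda_Q(b)=\sum_{w\in J}2(1-\delta_w)y_w\ell_w$. Adding these estimates proves the second bound. $\square$

**Lemma 5.** *Let $S$ and $S^*$ be any two solutions.*

*(a) For $\Omega=\emptyset$, the total length of the exchanges is at most $3W$, and their total price is at most*
$$(1+5/q)\,C_f(S^*)-(1-5/q)\,C_f(S).$$

*(b) For a suitable random $\Omega$, the expected total length is at most $2W$, and the expected total price is at most*
$$(1.086+5/q)\,C_f(S^*)-(7/8-5/q)\,C_f(S).$$

*Proof.* We have $C_f(S)-G^+=C_f(S^*)-G^-\ge0$. Hence $\beta G^--\alpha G^+\le\beta C_f(S^*)-\alpha C_f(S)$ whenever $\beta\ge\alpha$. Statement (a) now follows from Lemma 4.

For (b), only secondary vertices with $\delta_w<1/2$ may become idle. All other vertices already have $k_w\le2$.

Such a vertex in $\mathcal F^+$ becomes idle with probability $1-2\delta_w$. Then $\mathbb E\,k_w=2$, and the expected loss in price is $\delta_w(1-2\delta_w)g_w\le g_w/8$.

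Such a vertex in $\mathcal F^-$ becomes idle with probability $(1-2\delta_w)/(2-2\delta_w)$. Again $\mathbb E\,k_w=2$, and the expected loss is
$$\frac{\delta_w(1-2\delta_w)}{2-2\delta_w}\,g_w\le0.086\,g_w,$$
because $2\delta^2-1.172\,\delta+0.172$ has negative discriminant. Lemma 4 gives (b). $\square$

**Lemma 6.** *There are absolute constants $q_0$ and $\eta$ such that, for every $\lambda>0$ and every solution $S^*$, the output $S$ of `Search`$(\lambda)$ satisfies*
$$C_f(S)\le3.528\,C_f(S^*)+4.572\,\lambda C_s(S^*),\qquad \lambda C_s(S)\le1.0001\bigl(C_f(S^*)+\lambda C_s(S^*)\bigr).$$

*Proof.* At termination, the values of any $m$ or fewer permitted operations add up to at least $-\eta\Phi$. With Lemma 2, this gives
$$\lambda C_s(S)\le C_f(S^*)+\lambda C_s(S^*)+\eta\Phi.\tag{3}$$
With Lemma 5(b) and (1), it gives
$$(7/8-5/q_0)\,C_f(S)\le(1.086+5/q_0)\,C_f(S^*)+2\lambda\bigl(C_s(S)+C_s(S^*)\bigr)+\eta\Phi.$$
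Substituting (3), we obtain
$$(7/8-5/q_0)\,C_f(S)\le(3.086+5/q_0)\,C_f(S^*)+4\lambda C_s(S^*)+3\eta\Phi.\tag{4}$$

For large $q_0$ and small $\eta$, (3) and (4) bound $\Phi$ by an absolute constant times $C_f(S^*)+\lambda C_s(S^*)$. So the error terms tend to zero relative to this quantity, uniformly in $\lambda$, as $q_0\to\infty$ and $\eta\to0$. The lemma follows because $\frac87\cdot3.086<3.528$ and $\frac{32}{7}<4.572$. $\square$

Using Lemma 5(a) at a local optimum would not give the facility factor $1+\epsilon$, since (3) reintroduces $C_f(S^*)$ through the length term. The proof of the main theorem instead follows both costs along the whole run of `Budget`.

**Theorem 1.** *Fix $\epsilon\in(0,1]$. There is a deterministic polynomial-time algorithm for metric universal facility location with unit demands that, given a budget $B$ met by some solution, returns a solution $S$ with*
$$C_f(S)\le(1+\epsilon)B,\qquad C_s(S)\le O(\epsilon^{-3})\cdot\min\{C_s(S^*):C_f(S^*)\le B\}.$$
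*The constant in the $O(\cdot)$ is absolute.*

*Proof.* Let $S^*$ attain the minimum. Suppose first that $B>0$ and that we know a number $Z>0$ with $Z\ge C_s(S^*)$. Consider `Budget`$(B,Z,\epsilon)$.

By Lemma 6, Step 1 gives $C_f(S)\le8.1B$ and $C_s(S)\le3Z$. Thus $\Gamma\le8B$ initially, and $C_s(S)+Z\le D$. The latter inequality is preserved, because $D$ grows by the length of each exchange. By (1), $W\le D$ at all times.

Consider one round, in which necessarily $\Gamma>\epsilon B/2$. Since $5/q\le\epsilon/6$, we have $1+5/q\le(1-5/q)(1+\epsilon/2)$. So the exchanges of Lemma 5(a) have total price at most $-(1-5/q)\Gamma$ and total length at most $3D$. Their total value is at most
$$-(1-5/q)\Gamma+3\kappa\Gamma=-\Gamma/q.$$
One of them therefore has value at most $-\Gamma/(qm)$, and its length is at most $3D$.

By Lemma 1, the exchange that the algorithm applies has value at most $-\Gamma/(qm)$ and some length $\ell\le6D$. The new values $\Gamma'$ and $D'$ satisfy
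$$\Gamma'\le\Gamma\Bigl(1-\frac{\kappa\ell}{D}-\frac1{qm}\Bigr)\le\Gamma\,e^{-\kappa\ell/D}\,e^{-1/(qm)},\qquad D'=D+\ell\le D\,e^{\ell/D}.$$

This has two consequences. First, $\Gamma$ falls to $\epsilon B/2$ or below within $\lceil qm\ln(16/\epsilon)\rceil$ rounds. So the procedure ends with $C_f(S)\le(1+\epsilon)B$.

Second, $\Gamma D^{\kappa}$ never increases. At the start of any round we have $\Gamma>\epsilon B/2$, and hence
$$D\le4Z\,(16/\epsilon)^{1/\kappa}.$$
The last round multiplies $D$ by at most $7$. Moreover $1/\kappa\le3/(1-\epsilon/5)\le3+\epsilon$ and $(16/\epsilon)^\epsilon\le16$. Therefore $C_s(S)\le D\le K\epsilon^{-3}Z$ for an absolute constant $K$.

It remains to remove the two assumptions. If $B=0$, use $B=1/4$ instead; costs are integers, so the output has facility cost $0$. For $Z$, try all powers of two, from one below $\epsilon^3/K$ up to one above $n\max d$. Among the outputs that satisfy the facility bound, return one of least connection cost. If $C_s(S^*)\ge1$, some trial has $C_s(S^*)\le Z\le2C_s(S^*)$. If $C_s(S^*)=0$, the smallest trial gives $C_s(S)<1$, so $C_s(S)=0$. $\square$

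**Theorem 2.** *For metric universal facility location with unit demands, each of the following guarantees can be achieved in deterministic polynomial time, against every solution $S^*$.*

*(a) $C(S)\le4.75\,C(S^*)$.*

*(b) For any fixed $\epsilon\in(0,1]$ and $\gamma\ge1+\epsilon$,*
$$C(S)\le\gamma\,C_f(S^*)+\bigl(1+O(\epsilon^{-3})\,e^{-\gamma}\bigr)C_s(S^*).$$

*Proof.* For (a), run `Search`$(0.82)$. Lemma 6 gives
$$C(S)\le\Bigl(3.528+\frac{1.0001}{0.82}\Bigr)C_f(S^*)+(1.0001+4.572\cdot0.82)\,C_s(S^*),$$
and both coefficients are less than $4.75$.

For (b), apply Theorem 1 with parameter $\epsilon/3$ to the budget $0$ and to all powers of $1+\epsilon/3$, from $1$ up to the first that exceeds every finite facility cost. One of the outputs, say $S_0$, satisfies
$$C_f(S_0)\le(1+\epsilon)\,C_f(S^*),\qquad C_s(S_0)\le O(\epsilon^{-3})\,C_s(S^*).$$
We apply greedy augmentation [6, 10, 16] to every output, as follows, and return the cheapest result.

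Put $t=\gamma-1-\epsilon$, and choose a rational $\omega_0\le1$ with $e^{-t}\le\omega_0\le2e^{-t}$. Start with capacities $u$ equal to the loads of $S_0$, and increase $\omega$ from $\omega_0$ to $1$. Whenever raising a single capacity lowers $c(u)$ without increasing
$$\Psi=\sum_if_i(u_i)+\omega\,c(u),$$
make that raise. There are at most $mn$ raises, and the next one can be found by minimum cost flow computations.

Between raises, Lemma 2 gives $d\Psi/d\omega=c(u)\le C_s(S^*)+C_f(S^*)/\omega$. Integrating, the final solution costs at most
$$C_f(S_0)+\omega_0C_s(S_0)+(1-\omega_0)\,C_s(S^*)+\ln(1/\omega_0)\,C_f(S^*).$$
Since $\ln(1/\omega_0)\le t$ and $\omega_0\le2e^{2-\gamma}$, this is the bound in (b). $\square$
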